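\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Ienv}{I_{\mathit{env}}}
\newcommand{\Per}{\mathit{Per}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Force}{\mathit{Force}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\push}{\mathsf{push}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\dump}{\mathsf{dump}}
\newcommand{\rs}{\mathsf{r}}

\title{Finite and Countable Counterexamples to\\ Distributed Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
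\noindent
A counterexample to realizability, in the sense of Finkbeiner and Tentrup, is a set of input paths such that every implementation violates the specification on one of them. For linear-time temporal logic (LTL), finitely many paths are not always enough. We ask whether one can tell how many are needed. For every synchronous, fault-free architecture with at least one external input and one output, we determine the complexity of deciding whether an LTL specification has a \emph{finite} counterexample, and whether it has a \emph{countable} one. Specifications may refer to all variables, and implementations may use unbounded memory. If every process reads every external input, the two problems are complete for 2EXPTIME and 2EXPSPACE, respectively. In all other architectures both are undecidable, even where realizability itself is decidable. In weakly ordered architectures, a countable counterexample exists if, and only if, the ultimately periodic paths of one fixed period form a counterexample. This yields a semi-decision procedure. In every architecture with an information fork, by contrast, the existence of a countable counterexample is $\Sigma^1_2$-complete, and computable paths do not always suffice.
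\end{abstract}

\section{Introduction}

A designer who learns that a specification is unrealizable will want to see the reason. Consider a watchdog that waits for a message $a$ and must raise an alarm $b$ exactly if the message never arrives. In LTL, this is the requirement $\Diamond b\leftrightarrow\Box\neg a$. To see that no watchdog exists, consider first the scenario where the message is lost. The alarm must go off at some time $t$. It then also goes off in the scenario where the message arrives just after $t$. This argument uses one scenario for each arrival time. No finite selection of scenarios would do, because a sufficiently long timeout handles all of them.

Finkbeiner and Tentrup~\cite{FT15} formalized such arguments as \emph{counterexamples to realizability}: sets of input paths, fixed in advance, on which no implementation is correct. They showed that unrealizable safety specifications in weakly ordered architectures have finite counterexamples, and that this fails for full LTL. The watchdog is a mild failure, since its counterexample can still be listed. There are worse ones. The unrealizable requirement $\Diamond(a\leftrightarrow b)$ asks the system to predict the input once. Given any list of paths, the system can always bet on the first path that is not yet ruled out, and it will eventually be right. Every counterexample is therefore uncountable.

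In this paper, we ask whether these cases can be told apart. For a fixed architecture $\A$, let $\Fin(\A)$ and $\Cnt(\A)$ be the problems of deciding whether an LTL formula has a finite, respectively countable, counterexample. We work in the synchronous, fault-free model of~\cite{FT15}, with at least one external input and one output. Specifications may mention all variables, and a counterexample must defeat all strategies, whether finite-state or not. Table~\ref{tab} gives the answer for every such architecture.

\begin{table}[ht]
\caption{Deciding the existence of counterexamples for LTL}\label{tab}
\medskip\centering
\begin{tabular}{lll}
\hline
Architecture & $\Fin(\A)$ & $\Cnt(\A)$\\
\hline
fully informed & 2EXPTIME-complete & 2EXPSPACE-complete\\
weakly ordered, not fully informed & $\Sigma^0_1$-complete & $\Sigma^0_1$-complete\\
with an information fork & $\Sigma^0_1$-complete & $\Sigma^1_2$-complete\\
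\hline
\end{tabular}
\end{table}

The boundary of decidability differs from the one known for synthesis. Realizability is decidable as long as there is no information fork~\cite{FS05}. The existence of a finite counterexample is undecidable as soon as one process does not read one external input, as in a pipeline of two processes.

Information forks mark a different boundary. Without them, a formula $\varphi$ has a countable counterexample if, and only if, the formula
\begin{equation}\label{eq:periodic}
\Big(\Diamond\Box\bigwedge_{a\in\Ienv}(a\leftrightarrow\X^n a)\Big)\rightarrow\varphi
\end{equation}
is unrealizable for some $n\geq 1$, where $\Ienv$ is the set of external inputs. Any list of scenarios, however complicated, can thus be replaced by the ultimately periodic scenarios of a single period. The proof rests on a compactness property of $\omega$-regular languages. In every architecture with a fork, on the other hand, some formula has a countable counterexample but none that consists of computable paths.

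\paragraph{Related Work.}
Counterexamples with one path are the countertraces of K\"onighofer et al.~\cite{KHB09}. The search for counterexamples with a given number of paths is developed in~\cite{FT15}; see~\cite{KT19} for its use in debugging. A later variant for hyperproperties lets a strategy choose the paths in response to the outputs~\cite{FHLST18}, whereas our paths are fixed beforehand. Synthesis has also been studied against environments of bounded size~\cite{KLVY11} and against input lassos of bounded length~\cite{DFT19}. These algorithms take a bound as part of the input. We are not aware of earlier work on deciding whether any finite number of paths suffices, or on countable counterexamples.

A distinction between finitely and countably many objects also occurs for explorable automata~\cite{HIK24}, where the objects are runs built on the fly. Boja\'nczyk et al.~\cite{BDGPS20} showed that monadic second-order logic with quantification over ultimately periodic sets is undecidable. Section~\ref{sec:hidden} gives a direct proof that uses only one such quantifier.

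We borrow several techniques. Betting on the first consistent path is Gold's identification by enumeration~\cite{Gol67}. Letting the players point out errors in an encoded computation is standard in lower bounds for temporal logics~\cite{VS85}. Section~\ref{sec:periodic} uses the automata constructions of~\cite{KV01,FS05} and a form of the homomorphisms between knowledge structures of~\cite{BKP11}. Section~\ref{sec:fork} builds on the simulation of Turing machines by two processes due to Pnueli and Rosner~\cite{PR90}, and on the encryption of outputs in~\cite{FS05}.

\section{Architectures and Counterexamples}

For a word $w$, we write $w(t)$ for the letter at position $t\geq0$ and $w[s,t)$ for $w(s)\cdots w(t-1)$. The projection of $w$ to a set $K$ of variables is $w|_K$. ``Almost all'' means all but finitely many, and countable sets may be finite. We use LTL with the operators $\X$, $\U$, $\Diamond$, and $\Box$, and refer to~\cite{Tho97} for standard facts on automata over infinite words and trees.

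\paragraph{Architectures.}
An architecture $\A$ consists of a finite nonempty set $P$ of processes and a finite set $V=\Ienv\mathbin{\dot\cup}O$ of Boolean variables, with $\Ienv\neq\emptyset$. Process $p$ reads $I_p\subseteq V$ and writes $O_p$. The sets $O_p$ partition $O$; processes without outputs are omitted. An external input need not be read by any process.

An \emph{implementation} $f$ consists of strategies $f_p:(2^{I_p})^*\to2^{O_p}$. A \emph{path} is a word $x\in\Sigma^\omega$, where $\Sigma=2^{\Ienv}$. The \emph{computation} $x^f$ is the word $w\in(2^V)^\omega$ with
\[
w(t)=x(t)\cup\bigcup_{p\in P}f_p\big(w[0,t)|_{I_p}\big).
\]
Two words $w,w'$ are \emph{consistent} if, for all $p$ and $t$, the equality $w[0,t)|_{I_p}=w'[0,t)|_{I_p}$ implies $w(t)\cap O_p=w'(t)\cap O_p$. The words in a set are computations of one implementation if, and only if, they are pairwise consistent: the strategies can be read off the words.

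\paragraph{Counterexamples.}
Let $\varphi$ be an LTL formula over $V$. An implementation $f$ is \emph{correct on} $\Ps\subseteq\Sigma^\omega$ if $x^f\models\varphi$ for all $x\in\Ps$. The set $\Ps$ is a \emph{counterexample} if no implementation is correct on it. Supersets of counterexamples are counterexamples, and $\varphi$ is \emph{unrealizable} if $\Sigma^\omega$ is a counterexample. For $n\geq1$, we define the countable set
\[
\Per_n=\{x\in\Sigma^\omega\mid x(t+n)=x(t)\text{ for almost all }t\}.
\]
Given an enumerated set of infinite words, the \emph{conjecture} after reading $u$ is the first word in the enumeration that extends $u$. While a word of the set is being read, the conjecture changes finitely often and is eventually that word.

\paragraph{Informedness.}
We state the information order of~\cite{FS05} in terms of variables. The set $H_p$ of variables \emph{hidden from} $p$ is the least set that contains $\Ienv\setminus I_p$ and contains $O_q\setminus I_p$ whenever $I_q\cap H_p\neq\emptyset$. Let $K_p=V\setminus H_p$, so that $I_p\subseteq K_p$. Processes $p$ and $q$ form an \emph{information fork} if $I_p\not\subseteq K_q$ and $I_q\not\subseteq K_p$. An architecture is \emph{weakly ordered} if it has no information fork. It is \emph{fully informed} if $\Ienv\subseteq I_p$, and hence $K_p=V$, for all $p$.

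\begin{lemma}\label{lem:knowledge}
If $I_q\subseteq K_p$, then $K_q\subseteq K_p$. Letting every process $p$ read $K_p$ instead of $I_p$ does not change the set of maps $x\mapsto x^f$.
\end{lemma}
\begin{proof}
Let $I_q\subseteq K_p$. No variable of $H_p$ is in $I_q$. By induction, each rule application that adds a variable to $H_p$ therefore also adds it to $H_q$.

For the second claim, fix strategies that read the sets $K_p$. A variable in $K_p\setminus I_p$ is written by a process $q$ with $I_q\subseteq K_p$, and so with $K_q\subseteq K_p$. Its value is determined by the earlier values of $K_p$. Hence $p$ can reconstruct the history of $K_p$ from that of $I_p$.
\end{proof}

In a weakly ordered architecture, the sets $K_p$ thus form a chain. A fully informed architecture behaves like a single process.

\paragraph{Serialization.}
For lower bounds, it is convenient to have arbitrarily many variables. We call a single process \emph{informed} if it reads all inputs and \emph{blind} if it reads none.

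\begin{lemma}\label{lem:serial}
Fix an architecture $\A$, a process $p$, and $a\in\Ienv$. Given an LTL formula $\psi$ over any number of inputs and outputs, we can construct in polynomial time a formula $\psi'$ over $V$ with the following property. The formula $\psi'$ has a finite (countable) counterexample in $\A$ if, and only if, $\psi$ has a finite (countable) counterexample for a single process, which is informed if $a\in I_p$ and blind otherwise.
\end{lemma}
\begin{proof}
Let $\psi$ have inputs $a_1,\dots,a_m$ and outputs $b_1,\dots,b_k$, and pick $b\in O_p$. One step of $\psi$ is represented by a \emph{frame} in which $b$ spells $110\,b_10\cdots b_k0\,0^m$ and $a$ spells $a_1\cdots a_m$ during the last $m$ steps. The formula $\psi'$ requires that $b$ spells a sequence of frames, that all other outputs are always false, and that the decoded word satisfies $\psi$. Frames start exactly where $b\wedge\X b$ holds, so the last requirement is obtained by relativizing $\psi$ to these positions.

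If a strategy for $\psi$ is correct on the decodings of the paths in $\Ps'$, then $p$ can execute it frame by frame. The result is correct on $\Ps'$.

Conversely, encode the paths of a set $\Ps$ with all unused input bits false, and let $f$ be correct on these encodings. The decoded output of a frame depends only on the decoded inputs of earlier frames. This defines a strategy that is correct on $\Ps$. If $a\notin I_p$, then every variable other than $b$ that $p$ reads is false throughout these computations. The output is then the same on all of them, and the strategy can be taken to be blind.
\end{proof}

\section{Computing Counterexamples under Full Information}\label{sec:full}

Let $\A$ be fully informed. We treat it as one informed process. Let $\mathcal D$ be a deterministic parity automaton for $\varphi$ of doubly exponential size, with states $Q$, all reachable from the initial state $q_0$, and transition function $\delta$. A counterexample for a state is a counterexample for the language accepted from that state.

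\paragraph{Fixpoints.}
In the watchdog example, the environment follows one path until the system makes a move that can be punished, and then switches to another path. We generalize this pattern. An output $o\in2^O$ \emph{avoids} $Z\subseteq Q$ at $q$ if $\delta(q,i\cup o)\notin Z$ for all $i\in\Sigma$. We use two monotone operators:
\begin{itemize}
\item $\Pre(Z)$ is the set of states at which no output avoids $Z$.
\item $\Force(Z)$ is the set of states $q$ for which there is a path $x$ with the following property: for every output sequence $y$, the run from $q$ on $x$ and $y$ is rejecting or uses an output that does not avoid $Z$.
\end{itemize}
Consider the least fixpoints
\[
W_{\mathit{fin}}=\mu Z.\ \Force(\emptyset)\cup\Pre(Z)
\qquad\text{and}\qquad
W_{\mathit{cnt}}=\mu Z.\ \Force(Z).
\]

\begin{proposition}\label{prop:fix}
In a fully informed architecture, $\varphi$ has a finite counterexample if, and only if, $q_0\in W_{\mathit{fin}}$. It has a countable counterexample if, and only if, $q_0\in W_{\mathit{cnt}}$.
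\end{proposition}
\begin{proof}
A state in $\Force(\emptyset)$ has a counterexample with one path. Suppose that every $z\in Z$ has a counterexample $\Ps_z$. Then $\bigcup_{z\in Z}\Sigma\,\Ps_z$ is a counterexample for every state in $\Pre(Z)$. If $x$ witnesses $q\in\Force(Z)$, then $\{x\}\cup\bigcup_{z\in Z}\Sigma^*\Ps_z$ is a counterexample for $q$. Indeed, a strategy that is correct on $x$ uses an output that does not avoid $Z$. Some finite input $u$ then leads to a state $z\in Z$, and the strategy fails on $u\Ps_z$. Both ``if'' directions follow by induction over the fixpoint iteration.

Let $q_0\notin W_{\mathit{fin}}$ and let $\Ps$ be finite. The system chooses outputs that avoid $W_{\mathit{fin}}$ until the paths in $\Ps$ have pairwise different prefixes. It then knows the rest of the path. The current state is not in $\Force(\emptyset)$, so some output sequence completes an accepting run.

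Let $q_0\notin W_{\mathit{cnt}}$ and let $\Ps$ be countable. For every $q\notin W_{\mathit{cnt}}$ and every path $x$, there is an output sequence $y_{q,x}$ that gives an accepting run from $q$ and always avoids $W_{\mathit{cnt}}$. Initially, and whenever its conjecture changes, the system starts to play $y_{q,x}$, where $q$ is the current state and $x$ is the unread part of the conjecture. The state stays outside $W_{\mathit{cnt}}$, even in a step that refutes the conjecture. On a path in $\Ps$, the conjecture is eventually right and the run is accepting.
\end{proof}

\begin{theorem}\label{thm:fullfin}
For every fully informed architecture $\A$, the problem $\Fin(\A)$ is 2EXPTIME-complete.
\end{theorem}
\begin{proof}
Let $\mathcal N$ be a B\"uchi automaton for $\varphi$ of exponential size. To decide whether $q\in\Force(\emptyset)$, take a shortest word leading $\mathcal D$ to $q$ and make the states that $\mathcal N$ reaches on this word initial. Project away the outputs and test for non-universality. This test takes exponential space. Hence $W_{\mathit{fin}}$ can be computed in doubly exponential time.

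For the lower bound, we use LTL synthesis on finite words. Two players set disjoint sets of variables in each round. It is 2EXPTIME-hard to decide whether a designated player can force some prefix of the play to satisfy a given formula $\chi$~\cite{DV15}. The order of moves within a round is immaterial, because one player's variables can be delayed by a step.

We make the designated player the environment and give it an extra input $\mathit{end}$. Let $\psi$ state that, if $\mathit{end}$ ever holds, then the prefix up to its first occurrence violates $\chi$. If the player can force $\chi$, then by K\"onig's lemma it can do so within some number $N$ of steps. The paths on which all inputs are false after $N$ steps then form a finite counterexample. Otherwise, $\psi$ is realizable, since reachability games are determined. Lemma~\ref{lem:serial} completes the reduction.
\end{proof}

\paragraph{Hardness for Countable Counterexamples.}
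We reduce from the following 2EXPSPACE-complete problem~\cite[Theorem~5]{Sch19}. Given a set of Wang tiles, a seed tile, and $n$ in unary, decide whether some rectangle of width $N=2^{2^n}$ has a tiling with a white border and the seed in its first cell. The environment will present such a tiling again and again, and the system will have to point out errors.

An input letter consists of an \emph{index} $\iota\in\{0,1\}^n$, a bit, a tile, and possibly a separator. A separator ends a \emph{cell}, a \emph{row}, or a \emph{picture}, together with the smaller units. A cell is \emph{proper} if its letters carry the same tile and the indices $0,\dots,2^n-1$ in this order. Its bits, most significant first, then form its \emph{address}. A path is \emph{well-formed} if
\begin{itemize}
\item it consists of infinitely many pictures, and all cells are proper,
\item every row starts with address $0$ and ends with its first cell of address $N-1$, and
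\item every picture satisfies the seed, border, and horizontal constraints.
\end{itemize}
These conditions have LTL formulas of polynomial size.

The output in step $t+1$ may mark position $t$ with $\mathsf A$ or $\mathsf B$. Let $s<s'$ be consecutive marked positions, with marks $\mathsf A$ and $\mathsf B$, respectively. The pair $(s,s')$ is
\begin{itemize}
\item a \emph{counter accusation} if $s$ and $s'$ have the same index, lie in consecutive cells of a row, and violate the increment rule, which says that their bits differ exactly if all bits after $s$ in its cell are $1$;
\item a \emph{column accusation} if $s$ and $s'$ end two cells in consecutive rows of a picture, and their tiles do not match vertically.
\end{itemize}
Since $s'$ is the next marked position, both properties have formulas of polynomial size, evaluated at $s$. Let $\mathit{col}$ be the formula for the second one.

A column accusation implicitly claims that the two addresses are equal. The environment challenges this claim by repeating one index forever. A position is \emph{selected} if it satisfies $\mathit{sel}=\bigwedge_{l=1}^n(\iota_l\leftrightarrow\Diamond\Box\iota_l)$. A column accusation is \emph{refuted} if its first and its second cell contain selected positions with different bits. The existence of a refuted accusation is expressed by
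\[
\Diamond\bigvee_{c\in\{0,1\}}\Big(\mathit{sel}\wedge\mathit{bit}=c\wedge\big(\neg\mathit{sep}\U(\mathit{sep}\wedge\mathit{col}\wedge\X\rho_c)\big)\Big),
\]
where $\mathit{sep}$ and $\mathit{mark}$ indicate separators and marks, and
\[
\rho_c=\neg\mathit{mark}\U\Big(\mathit{sel}\wedge\mathit{bit}\neq c\wedge\big((\neg\mathit{mark}\wedge\neg\mathit{sep})\U\mathsf B\big)\Big).
\]
The specification $\psi$ states that no column accusation is refuted and that, if the path is well-formed, there are infinitely many accusations.

\begin{theorem}\label{thm:fullcnt}
For every fully informed architecture $\A$, the problem $\Cnt(\A)$ is 2EXPSPACE-complete.
\end{theorem}
\begin{proof}
Delete from $\mathcal D$ the transitions whose output does not avoid $Z$, and project away the outputs. Then $\Force(Z)$ is the set of states from which the resulting nondeterministic parity automaton is not universal. It can be computed in space polynomial in the size of $\mathcal D$. The upper bound follows from Proposition~\ref{prop:fix}.

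By Lemma~\ref{lem:serial}, it remains to show that $\psi$ has a countable counterexample for an informed process if, and only if, a tiling exists.

Given a tiling, let $x$ repeat its encoding forever. Let $\Ps$ consist of $x$ and all paths $x[0,t)\ell^\omega$, where $\ell$ is a letter. A strategy that is correct on $x$ makes an accusation $(s,s')$ on $x$. As the encoding is correct, this is a column accusation between cells whose addresses differ at some index $j$. If $\ell$ has index $j$, the strategy makes the same accusation on $x[0,s'+1)\ell^\omega$, where it is refuted. So $\Ps$ is a counterexample.

Now suppose that there is no tiling, and let $\Ps$ be countable. If a picture on a well-formed path obeys the increment rule, then all its rows have the addresses $0,\dots,N-1$, and it must violate a vertical constraint. For each well-formed path we can therefore fix a marking with one accusation per picture, in which all column accusations concern equal addresses.

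The system marks each position according to the marking of its current conjecture, if that conjecture is well-formed. There is one exception: it never completes a column accusation unless both cells are proper and have the same address. It can check this, because it marks a position after reading it. Hence no accusation is refuted. On a well-formed path in $\Ps$, the conjecture is eventually right, and every later picture receives an accusation. The strategy is thus correct on $\Ps$.
\end{proof}

\section{Completeness of Periodic Counterexamples}\label{sec:periodic}

We now show that, in weakly ordered architectures, the sets $\Per_n$ can replace all countable counterexamples. A process with incomplete information may never learn which path it is on, so conjectures are no longer enough. Instead, we construct a correct implementation one computation at a time.

By Lemma~\ref{lem:knowledge}, we may assume that the processes are $1,\dots,d$, that process $j$ reads $K_j$, and that
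\[
V=K_0\supseteq K_1\supseteq\dots\supseteq K_d\supseteq K_{d+1}=\emptyset .
\]

\paragraph{Parameters.}
We first record a parameterized form of the synthesis construction of~\cite{KV01,FS05}.

\begin{lemma}\label{lem:param}
Given a weakly ordered architecture, a finite alphabet $B$, and an $\omega$-regular language $L\subseteq(2^V\times B)^\omega$, the set
\[
\{\pi\in B^\omega\mid\text{there is an implementation $f$ with $(x^f,\pi)\in L$ for all paths $x$}\}
\]
is effectively $\omega$-regular.
\end{lemma}
\begin{proof}
Regular tree languages are effectively closed under projection of labels. They are also effectively closed under \emph{narrowing}: if $\mathcal T$ is a regular set of trees with directions $2^K$ and $K'\subseteq K$, then the set of trees $\tau$ with directions $2^{K'}$ such that $h\mapsto\tau(h|_{K'})$ belongs to $\mathcal T$ is regular~\cite{KV97,MS95}.

Let $\mathcal T_0$ be the regular set of trees $\tau:(2^V)^*\to2^O\times B$ such that $(w,\pi)\in L$ whenever $\tau(w[0,t))=(w(t)\cap O,\pi(t))$ for all $t$. Obtain $\mathcal T_{j+1}$ from $\mathcal T_j$ by projecting away $O_j$, with $O_0=\emptyset$, and then narrowing to $K_{j+1}$. By induction, $\mathcal T_j$ consists of the trees over $K_j$ that can be completed to a tree in $\mathcal T_0$ by strategies for the processes $1,\dots,j-1$. The trees in $\mathcal T_{d+1}$ have one direction and labels in $B$. They are the required words.
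\end{proof}

We call a set $M$ of infinite words \emph{regular with parameters} if $M=\{y\mid(y,\pi)\in R\}$ for an $\omega$-regular language $R$ and an arbitrary word $\pi$ over a finite alphabet.

\paragraph{Compactness.}
A decreasing chain of nonempty $\omega$-regular languages may have an empty intersection, as the languages $0^k0^*1^\omega$ show. This cannot happen if a bounded amount of information about a prefix serves all languages of the chain at once. Given languages $M_1,M_2,\dots$ and finite words $u,u'$ of equal length, write $u\equiv u'$ if
\[
uz\in M_k\iff u'z\in M_k\qquad\text{for all $k$ and all infinite words $z$.}
\]
The family has \emph{bounded width} if there is an $N$ such that, for every $t$, the relation $\equiv$ has at most $N$ classes on the words of length $t$.

\begin{lemma}[Compactness]\label{lem:compact}
Let $M_1\supseteq M_2\supseteq\cdots$ be nonempty and regular with parameters. If the family has bounded width, then $\bigcap_kM_k\neq\emptyset$.
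\end{lemma}
\begin{proof}
Let $M_m$ be given by a B\"uchi automaton and a parameter $\pi_m$. Let $c_m(y,s,t)$ be the \emph{profile} of this automaton on $(y,\pi_m)[s,t)$. It records which pairs of states are connected by a run on this factor, and which by a run through an accepting state. For each $m$ there are finitely many profiles. Two words with the same profiles on all intervals of a partition of $\mathbb N$ into finite intervals are both in $M_m$ or both outside it.

Pick $y_k\in M_k$. Applying Ramsey's theorem to countably many finite colorings in turn, and diagonalizing, we obtain an infinite set $J\subseteq\mathbb N$ such that, for all $k,l,m$,
\begin{itemize}
\item the statement $y_k[0,t)\equiv y_l[0,t)$ has the same truth value for almost all $t\in J$, and
\item $c_m(y_k,s,t)$ has the same value $e_{m,k}$ for all sufficiently large $s<t$ in $J$.
\end{itemize}
Relate $k$ and $l$ if this truth value is ``true''. By bounded width, this equivalence relation has finitely many classes. We pass to a subsequence of $(y_k)$ within one class. We then pass to a diagonal subsequence such that, after renumbering, $e_{m,k}$ has a fixed value $e_m$ for all $k\geq m$. As the chain is decreasing, we still have $y_k\in M_k$.

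Choose $t_1<t_2<\cdots$ in $J$ so large that $y_k[0,t_{k+1})\equiv y_{k+1}[0,t_{k+1})$ and
\[
c_m(y_k,s,t)=e_m\qquad\text{for all $m\leq k$ and all $s,t\in J$ with $t_k\leq s<t$.}
\]
Let
\[
y=y_1[0,t_2)\;y_2[t_2,t_3)\;y_3[t_3,t_4)\cdots .
\]
Appending the same word to both sides preserves $\equiv$. By induction, we therefore have $y[0,t_k)\equiv y_k[0,t_k)$ for all $k$.

Fix $m$. For all $k\geq m$, we have $c_m(y,t_k,t_{k+1})=e_m=c_m(y_m,t_k,t_{k+1})$. Since $y_m\in M_m$, also $y_m[0,t_m)\,y[t_m,\infty)\in M_m$. Replacing the prefix by the equivalent prefix $y[0,t_m)$ gives $y\in M_m$.
\end{proof}

\paragraph{Fixing One Computation.}
Let $x_1,x_2,\dots$ be paths. Let $X_k$ be the set of paths that agree with one of $x_1,\dots,x_k$ at almost all positions. A tuple $(w_1,\dots,w_n)$ of words is \emph{viable} if, for every $k$, some implementation $f$ is correct on $X_k$ and satisfies $x_i^f=w_i$ for all $i\leq n$.

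\begin{lemma}[Extension]\label{lem:extend}
In a weakly ordered architecture, every viable tuple $(w_1,\dots,w_{n-1})$ extends to a viable tuple $(w_1,\dots,w_n)$.
\end{lemma}
\begin{proof}
Let $M_k$ be the set of computations $x_n^f$, where $f$ is correct on $X_k$ and $x_i^f=w_i$ for $i<n$. These sets are nonempty and decreasing, and any word in their intersection can serve as $w_n$. We check the other hypotheses of Lemma~\ref{lem:compact}.

\emph{Regularity.} Apply Lemma~\ref{lem:param} to parameters of the form $(x_1,\dots,x_k,w_1,\dots,w_{n-1},w)$ and the following condition on a computation: if its input is in $X_k$, then it satisfies $\varphi$, and if it has the same input as one of $w_1,\dots,w_{n-1},w$, then it equals that word. Adding the requirement that $w$ has input $x_n$ shows that $M_k$ is regular with parameters.

\emph{Bounded width.} Let $\mathcal D$ be a deterministic parity automaton for $\varphi$. For an implementation $g$, let $C_t(g)$ be the set of prefixes of length $t$ of all its computations. We label $h\in C_t(g)$ with the state of $\mathcal D$ after $h$ and with the set $\{i\leq n\mid h=x_i^g[0,t)\}$.

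For $0\leq j\leq d+1$, write $h\sim_jh'$ if $h|_{K_j}=h'|_{K_j}$. These equivalences are nested; $\sim_0$ is equality and $\sim_{d+1}$ has one class. The \emph{type} of a $\sim_0$-class is its label. The type of a $\sim_{j+1}$-class is the set of types of the $\sim_j$-classes it contains. The type of $C_t(g)$ thus ranges over a finite set that does not depend on $t$.

If $C_t(g)$ and $C_t(f)$ have the same type, then there is a map $\eta:C_t(g)\to C_t(f)$ that preserves the labels and all relations $\sim_j$. To construct it, proceed from $j=d$ down to $j=0$, and assign to each $\sim_j$-class a class of the same type inside the class assigned to its parent.

For a word $u$ of length $t$, let $\Theta(u)$ be the set of types of $C_t(g)$, where $g$ ranges over all implementations with $x_n^g[0,t)=u$ and $x_i^g[0,t)=w_i[0,t)$ for $i<n$. The number of possible values of $\Theta$ is bounded independently of $t$. So it suffices to show that $|u|=|u'|=t$ and $\Theta(u)=\Theta(u')$ imply $u\equiv u'$.

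Let $f$ witness $uz\in M_k$. There is an implementation $g$ as in the definition of $\Theta(u')$ such that $C_t(g)$ has the type of $C_t(f)$. Take $\eta$ as above. Let $g'$ behave like $g$ in the first $t$ steps, and afterwards put
\[
g'_j\big(h|_{K_j}\cdot v\big)=f_j\big(\eta(h)|_{K_j}\cdot v\big)\qquad\text{for $h\in C_t(g)$ and $v\in(2^{K_j})^*$.}
\]
This is well defined because $\eta$ preserves $\sim_j$.

If $x^{g'}=hr$ with $|h|=t$, then $\eta(h)r$ is the computation of $f$ on a path that agrees with $x$ from position $t$ on. The set $X_k$ is closed under such changes, and $h$ and $\eta(h)$ lead $\mathcal D$ to the same state. Hence $g'$ is correct on $X_k$. Moreover, $\eta$ maps $x_i^g[0,t)$ to $x_i^f[0,t)$ for $i\leq n$, because it preserves labels. Therefore $x_i^{g'}=w_i$ for $i<n$, and $x_n^{g'}=u'z$. This shows $u'z\in M_k$. The converse is symmetric.
\end{proof}

\begin{theorem}[Periodicity]\label{thm:periodic}
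Given an LTL formula $\varphi$ and a weakly ordered architecture, the following are equivalent:
\begin{enumerate}
\item $\varphi$ has a countable counterexample.
\item The ultimately periodic paths form a counterexample.
\item For some $n$, the set $\Per_n$ is a counterexample.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (3) implies (2), and (2) implies (1). Suppose that no $\Per_n$ is a counterexample, and let $\Ps=\{x_1,x_2,\dots\}$.

Fix $k$. Consider the $k$-tuples of paths whose closure under changes at finitely many positions is a counterexample. By Lemma~\ref{lem:param} and complementation, they form an $\omega$-regular set. If this set were nonempty, it would contain an ultimately periodic tuple, say of period $n$. The closure of that tuple lies in $\Per_n$, so $\Per_n$ would be a counterexample. The set is therefore empty, and $X_k$ is not a counterexample.

As $k$ was arbitrary, the empty tuple is viable. Lemma~\ref{lem:extend} yields a sequence $w_1,w_2,\dots$ all of whose initial segments are viable. Each $w_i$ has input $x_i$ and satisfies $\varphi$, since $x_i\in X_i$. Any two of these words are computations of a common implementation, and hence consistent. So all of them are computations of one implementation, which is correct on $\Ps$.
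\end{proof}

\begin{corollary}\label{cor:re}
For every weakly ordered architecture $\A$, the problem $\Cnt(\A)$ is in $\Sigma^0_1$.
\end{corollary}
\begin{proof}
The set $\Per_n$ is a counterexample if, and only if, formula~\eqref{eq:periodic} is unrealizable. For each $n$, this is decidable by Lemma~\ref{lem:param} with a one-letter alphabet $B$.
\end{proof}

\section{Undecidability with a Hidden Input}\label{sec:hidden}

A blind process produces a single output sequence, and its realizability problem is decidable. Nevertheless, a few periodic paths can force this sequence to describe a grid. We use the domino problem: it is $\Sigma^0_1$-complete to decide whether a finite set $T$ of Wang tiles fails to tile the plane~\cite{Ber66}. By compactness, $T$ fails to tile the plane if, and only if, it fails to tile some square.

\paragraph{The Specification.}
There is one input $a$. In each step, the process outputs a tile or a blank $\bot$, together with a flag $\#$ that indicates the start of a \emph{row}. A row is \emph{empty} if it contains no tile. The \emph{probe} of a row is its first position at which $a$ holds, if there is one. The formula $\psi_T$ is the conjunction of the following requirements.
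\begin{itemize}
\item[(T1)] The output is an infinite sequence of rows from $T^*\bot^+$. Adjacent tiles match horizontally, and infinitely many rows are empty.
\item[(T2)] The input $a$ has the same value at the starts of almost all rows.
\item[(T3)] For almost all pairs of consecutive rows $R,R'$ that both have a probe:
\begin{itemize}
\item[(a)] if $R$ is empty, then the probe of $R'$ carries a tile;
\item[(b)] if the probe of $R$ and the position after it carry tiles, then the probe of $R'$ carries a tile that fits on top of the tile at the probe of $R$.
\end{itemize}
\end{itemize}
These requirements are expressible in LTL. At the start of a row, $(\neg a\wedge\X\neg\#)\U(a\wedge\chi)$ says that the row has a probe at which $\chi$ holds, and $\X(\neg\#\U(\#\wedge\chi))$ says that $\chi$ holds at the start of the next row.

The formula does not say that consecutive probes have the same offset. The process can arrange this itself by choosing the row length to be a multiple of the period of the input, and (T2) forces it to do so.

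\begin{lemma}\label{lem:domino}
Consider a blind process. If $T$ does not tile the plane, then $\psi_T$ has a finite counterexample. If $T$ tiles the plane, then $\psi_T$ has no countable counterexample.
\end{lemma}
\begin{proof}
Suppose that $T$ does not tile the $m\times m$ square, and let $n=2m$. For each residue $r$ modulo $n$, let $x_r$ be the path on which $a$ holds exactly at the times congruent to $r$. Assume that some output sequence is correct on these $n$ paths.

Some residue $r$ occurs infinitely often among the starts of rows. By (T2) on $x_r$, almost all rows start at residue $r$. Their lengths are therefore multiples of $n$. On $x_{r+i}$, for $0\leq i<n$, their probes have offset $i$.

Take an empty row beyond the finitely many exceptions on all $n$ paths, and let $R_0,R_1,\dots$ be the rows after it. By (a), the row $R_0$ has at least $n$ tiles. By (b) and induction on $j<n-1$, the row $R_{j+1}$ begins with $n-j-1$ tiles that fit on top of the corresponding tiles of $R_j$. The first $m$ tiles of $R_0,\dots,R_{m-1}$ then tile the $m\times m$ square, a contradiction.

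Now suppose that $T$ tiles the plane, and let $n\geq1$. For $0\leq j\leq n$, let $R_j$ consist of the $n-j$ tiles at the points $(0,j),\dots,(n-j-1,j)$, padded with blanks to length $2n$. The process outputs $(R_0\cdots R_n)^\omega$, which satisfies (T1).

On a path in $\Per_n$, the input is the same during almost all rows. This gives (T2). It also shows that almost all rows have no probe, or almost all have their probe at the same offset $i<n$. In the first case, (T3) is vacuous. In the second case, (a) holds because $R_0$ has $n$ tiles, and (b) holds because $R_{j+1}$ has one tile fewer than $R_j$ and fits on top of it. So no $\Per_n$ is a counterexample. By Theorem~\ref{thm:periodic}, there is no countable counterexample.
\end{proof}

\begin{theorem}\label{thm:hidden}
Let $\A$ be an architecture that is not fully informed. Then $\Fin(\A)$ is $\Sigma^0_1$-complete and $\Cnt(\A)$ is $\Sigma^0_1$-hard. If $\A$ is also weakly ordered, then $\Cnt(\A)$ is $\Sigma^0_1$-complete.
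\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:domino} and Lemma~\ref{lem:serial}, applied to a process $p$ and an input $a\in\Ienv\setminus I_p$.

A counterexample with at most $k$ paths exists if, and only if, there are paths $x_1,\dots,x_k$ such that, among any pairwise consistent words $w_1,\dots,w_k$ with these inputs, one violates $\varphi$. As in~\cite{FT15}, this is a sentence of S1S, and so it is decidable for each $k$. Hence $\Fin(\A)$ is in $\Sigma^0_1$. The last claim follows from Corollary~\ref{cor:re}.
\end{proof}

\begin{corollary}
If $\A$ is not fully informed, then no computable function of $\varphi$ bounds the size of a smallest finite counterexample, where one exists. If $\A$ is also weakly ordered, the same holds for the least period $n$ in Theorem~\ref{thm:periodic}.
\end{corollary}
\begin{proof}
Such a bound would turn the corresponding semi-decision procedure into a decision procedure.
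\end{proof}

The proof of Lemma~\ref{lem:domino} also shows that $T$ tiles the plane if, and only if, some output satisfies $\psi_T$ together with every ultimately periodic input. The undecidability theorem of~\cite{BDGPS20} for ultimately periodic sets thus holds already for sentences that consist of existential set quantifiers, one universal quantifier over ultimately periodic sets, and a first-order formula.

\section{Beyond Weakly Ordered Architectures}\label{sec:fork}

We finally show that Theorem~\ref{thm:periodic} fails in every architecture with an information fork. We use the normal form for the analytical hierarchy~\cite[Chapter~16]{Rog67}. Let $U$ be a decidable set of pairs of finite sequences that contains the pair of empty sequences. A sequence $\beta\in\mathbb N^\omega$ is a \emph{witness} for $\alpha\in\{0,1\}^\omega$ if $(\alpha[0,m),\beta[0,m))\in U$ for all $m$. For every $\Sigma^1_2$ set $S$, there are uniformly decidable sets $U_e$ of this kind such that $e\in S$ if, and only if, some $\alpha$ has no witness with respect to $U_e$.

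Given $U$, we construct a specification in which one process receives $\alpha$ and must output a witness. It may restart finitely often, which is enough to handle countably many sequences $\alpha$. The second process of the fork is used to check membership in $U$.

\paragraph{The Machine.}
Let $\rs$ be a restart symbol. Consider a finite word $u$ over $\{0,1\}\times\{0,1,\rs\}$ with components $\alpha$ and $\gamma$. Write the part of $\gamma$ after its last $\rs$, or all of $\gamma$ if there is none, as
\[
0^{\beta(0)}1\cdots0^{\beta(m-1)}1\,0^j .
\]
We call $u$ \emph{legal} if $(\alpha[0,m),\beta[0,m))\in U$. Let $\mathcal M$ be a deterministic Turing machine that halts on the reversal of $u$ if, and only if, $u$ is not legal.

Configurations of $\mathcal M$ are infinite words over an alphabet $\Delta$, with the state written before the scanned symbol. We assume that $\Delta$ also contains $0$, $1$, and $\rs$, and we pad it so that it can be identified with $\{0,1\}^k$. There are two kinds of \emph{operations}. The operation $\push(i,\gamma)$ inserts the letter $(i,\gamma)$ after the first symbol, and $\step$ executes one step of $\mathcal M$.

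Each operation $\ell$ is realized by a map $F_\ell:\Delta^\omega\to\Delta^\omega$ that is local: symbol $j$ of the result depends only on $\min(j,2)$ and on the symbols $j-1,\dots,j+2$ of the argument. Let $c(\varepsilon)$ be the initial state followed by blanks, and let $c(v\ell)=F_\ell(c(v))$. If $v$ pushes the letters of $u$ and then performs $j$ steps, then $c(v)$ is the configuration of $\mathcal M$ after $j$ steps on the reversal of $u$.

\paragraph{The Protocol.}
Let $p$ and $q$ form an information fork. Since $I_p\cap H_q\neq\emptyset$, there is a sequence $v_0,\dots,v_l$ of variables outside $I_q$ such that $v_0\in\Ienv$, $v_l\in I_p$, and the writer of each $v_{j+1}$ reads $v_j$. We take a shortest such sequence as the \emph{route} to $p$, and choose a route to $q$ symmetrically. The routes may overlap. However, $p$ and $q$ each read only the last variable of their own route, and this variable is not on the other route. In particular, neither process writes a route variable.

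Pick $b_p\in O_p$ and $b_q\in O_q$. Time is divided into \emph{rounds} of fixed length, each with two parts.
\begin{itemize}
\item First, $b_p$ and $b_q$ each spell a word $110\,e_10\cdots e_k0$. The letter $e_1\cdots e_k\in\Delta$ is the \emph{ciphertext} of that process.
\item Then, each process receives a \emph{message}. Every message bit has its own time slot, which is longer than both routes. If a slot for $p$ starts at time $t$, then the bit is the value of $v_0$ at time $t$, and $v_j$ must have this value at time $t+j$. Slots for $q$ use the other route.
\end{itemize}
All output values that are not prescribed in this way must be false.

A message consists of a \emph{command} and a \emph{key} from $\Delta$; we let every bit pattern denote some message. The \emph{plaintext} of a process is the bitwise exclusive or of its ciphertext and the key it received in the previous round. In round $0$, the all-zero key is used.

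A path is \emph{canonical} if all input bits other than the message bits are false. If an implementation obeys the protocol on canonical paths, then on these paths $p$ and $q$ each observe only their own messages and, possibly, the ciphertexts. Induction on time gives the following property, for $n\leq\omega$.
\begin{itemize}
\item[($*$)] If, on two canonical paths, one process receives the same messages and the other emits the same ciphertexts in the first $n$ rounds, then the former has the same plaintexts in these rounds.
\end{itemize}

\paragraph{The Specification.}
The commands for $q$ are the operations and $\dump$. The commands for $p$ are $0$, $1$, $\step$, and $\dump$. In each round before its first $\dump$, a process \emph{performs} an operation. This is its command, except that $p$ performs $\push(i,\gamma)$ if its command is $i\in\{0,1\}$ and its plaintext in that round is $\gamma$. The \emph{report} of a process is the sequence of its plaintexts from the round after its first $\dump$ onward. The formula $\varphi_U$ requires the following.
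\begin{itemize}
\item[(S1)] The protocol is obeyed. Up to and including the round of its first $\dump$, the plaintexts of $p$ are in $\{0,1,\rs\}$. Up to and including the round of its first $\dump$, the plaintexts of $q$ are $\rs$.
\item[(S2)] A process that receives $\dump$ in round $0$ reports $c(\varepsilon)$.
\item[(S3)] Suppose that both processes perform the same operations before round $n$. If one receives $\dump$ in round $n$, while the other performs $\ell$ and receives $\dump$ in round $n+1$, then the report of the latter is the image under $F_\ell$ of the report of the former.
\item[(S4)] If the commands of $p$ begin with a word in $\{0,1\}^*\step^*\dump$, then its report contains no halting state.
\item[(L)] If all commands of $p$ are in $\{0,1\}$, then its plaintext is $\rs$ finitely often and $1$ infinitely often.
\end{itemize}
Rounds start exactly where $b_p\wedge\X b_p$ holds, and the maps $F_\ell$ are local. All comparisons therefore concern positions at bounded distance, and the requirements are expressible in LTL. The conjunction of (S1)--(S4) is a safety property.

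\begin{lemma}\label{lem:report}
Let $f$ satisfy (S1)--(S4) on all canonical paths. Suppose that, on a canonical path, both processes perform the sequence $v$ of operations in the first $|v|$ rounds, and that $s\in\{p,q\}$ receives $\dump$ in round $|v|$. Then $s$ reports $c(v)$.
\end{lemma}
\begin{proof}
We use induction on $|v|$, for both processes and all canonical paths at once. The base case is (S2). Let $v=v'\ell$ with $|v'|=n$, let $x$ be the given path, and let $\bar s$ be the other process.

We obtain a canonical path $x'$ by changing only messages for $\bar s$. Its command in round $n$ becomes $\dump$. For each $j\geq0$, the key delivered in round $n+j$ becomes the exclusive or of symbol $j$ of $c(v')$ and the ciphertext of $\bar s$ on $x$ in round $n+j+1$.

The ciphertexts up to round $n$ are emitted before the first change, so they are the same on $x$ and $x'$. The induction hypothesis thus applies to $\bar s$ on $x'$, and $\bar s$ reports $c(v')$. By the choice of keys, all later ciphertexts of $\bar s$ are also the same on both paths. By ($*$), the process $s$ has the same plaintexts on $x$ and $x'$. On $x'$, condition (S3) shows that it reports $F_\ell(c(v'))=c(v)$.
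\end{proof}

\begin{lemma}\label{lem:fork}
The formula $\varphi_U$ has a countable counterexample if, and only if, some $\alpha\in\{0,1\}^\omega$ has no witness.
\end{lemma}
\begin{proof}
Suppose that $\alpha$ has no witness. Let $x$ be the canonical path on which $p$ receives the commands $\alpha$, the process $q$ always receives $\step$, and all keys are zero. Let $\Ps$ consist of $x$ and all ultimately periodic canonical paths. Assume that $f$ is correct on this countable set.

A violation of a safety property shows on a finite prefix, and every prefix of a canonical path extends to a path in $\Ps$. Hence $f$ satisfies (S1)--(S4) on all canonical paths.

Let $\gamma$ be the plaintext sequence of $p$ on $x$. By (L), the part of $\gamma$ after its last $\rs$, or all of $\gamma$ if there is none, has the form $0^{\beta(0)}10^{\beta(1)}1\cdots$. Since $\beta$ is not a witness for $\alpha$, some prefix $u$ of $(\alpha,\gamma)$ is not legal. Let $n=|u|$, and let $\mathcal M$ halt on the reversal of $u$ after $j$ steps.

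We modify $x$, keeping all keys zero. Process $p$ receives $\alpha[0,n)\,\step^j\dump^\omega$. Process $q$ receives the commands that push the letters of $u$, followed by $\step^j\dump^\omega$. By (S1), the first $n$ ciphertexts of $q$ are unchanged. By ($*$), the first $n$ plaintexts of $p$ are still $\gamma[0,n)$. Both processes thus perform the same operations. By Lemma~\ref{lem:report}, $p$ reports a halting configuration, which contradicts (S4). So $\Ps$ is a counterexample.

Conversely, suppose that every $\alpha$ has a witness, and let $\Ps$ be countable. Enumerate a dense subset of $\{0,1\}^\omega$ that contains every sequence of this form which $p$ receives as its commands on a path in $\Ps$. Fix a witness for each member.

All processes follow the protocol. After its first $\dump$, each of $p$ and $q$ reports $c(v)$, where $v$ is the sequence of operations it has performed. Until then, $q$ uses the plaintext $\rs$. As long as $p$ has received only binary commands, it maintains a conjecture about them. It uses the plaintext $\rs$ in round $0$ and in each round after a change of conjecture. In between, it spells $0^{\beta(0)}10^{\beta(1)}1\cdots$, where $\beta$ is the witness for the current conjecture. Once it has received $\step$, it uses $\rs$ until its report begins.

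Conditions (S1)--(S3) hold by construction. For (S4), consider the word pushed by $p$ during $n$ initial rounds with binary commands. If $n=0$, it is legal. Otherwise, the number $m$ of ones after the last $\rs$ is at most $n-1$. They encode the first $m$ entries of the witness for a conjecture that agrees with the first $n-1$ commands. So the word is legal, and $\mathcal M$ does not halt on its reversal. Finally, (L) holds on $\Ps$ because the conjecture changes only finitely often. Hence $\Ps$ is not a counterexample.
\end{proof}

\begin{theorem}\label{thm:fork}
For every architecture $\A$ with an information fork, the problem $\Cnt(\A)$ is $\Sigma^1_2$-complete.
\end{theorem}
\begin{proof}
The formula $\varphi_{U_e}$ is computable from $e$, so hardness follows from Lemma~\ref{lem:fork}. A countable counterexample exists if, and only if, there is a sequence $x_1,x_2,\dots$ such that, for all $f$, there is an $i$ with $x_i^f\not\models\varphi$. The sequence and $f$ are each coded by an element of $\{0,1\}^\omega$, and the remaining condition is arithmetical.
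\end{proof}

\begin{corollary}
In every architecture with an information fork, some LTL formula has a countable counterexample but no counterexample that consists of computable paths. In particular, the equivalences of Theorem~\ref{thm:periodic} hold for all formulas if, and only if, the architecture is weakly ordered.
\end{corollary}
\begin{proof}
The computable paths form a counterexample if, and only if, for all $f$ some program computes a path $x$ with $x^f\not\models\varphi$. This is a $\Pi^1_1$ property of $\varphi$, and it implies that a countable counterexample exists. By Theorem~\ref{thm:fork}, the latter property is not $\Pi^1_1$, so the implication is strict.
\end{proof}

\section{Conclusion}

We have classified the existence of finite and countable counterexamples for LTL specifications in synchronous, fault-free architectures. Both questions are decidable exactly when every process reads every external input. Periodic paths are complete for countable counterexamples exactly when there is no information fork. For weakly ordered architectures, formula~\eqref{eq:periodic} therefore provides an extension of the counterexample search to infinite sets of paths, a direction proposed in~\cite{FT15}, and this extension succeeds whenever a countable counterexample exists.

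Our lower bounds use specifications that constrain the communication variables, and we have not classified specifications that leave them free. Periodicity in the presence of faults is also open. Beyond countable sets, the question leads into set theory. For a blind process, the counterexamples for
\[
\Box\Diamond b\wedge\big(\Diamond\Box(b\to a)\vee\Diamond\Box(b\to\neg a)\big)
\]
are, by definition, the splitting families of subsets of $\mathbb N$. Their least size is the splitting number, whose value is not determined by ZFC~\cite{Bla10}. It would be interesting to know which cardinals arise from LTL specifications in this way.

\end{document}
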